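\documentclass[11pt]{amsart}
\usepackage[text={420pt,660pt},centering]{geometry}
\usepackage{amssymb,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{corollary}[proposition]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[proposition]{Remark}
\numberwithin{equation}{section}
\numberwithin{proposition}{section}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
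\newcommand{\cV}{\mathcal{V}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\supp}{supp}

\begin{document}

\title[Conventional order in nearest-neighbor spin glasses]{Conventional order in nearest-neighbor spin glasses\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider the nearest-neighbor Edwards--Anderson model on $\Z^d$ with Gaussian couplings of mean $J/2d$ and variance $1/2d$. In this scaling, the fraction of ferromagnetic bonds exceeds one half by only $O(d^{-1/2})$. For every $J>\sqrt{\pi/2}$ and all large $d$, we prove that the model is magnetized under plus boundary conditions at low temperatures, including zero. There is no magnetization for $J\le1$; the window in between is left open. The same theorem covers the Gaussian random field Ising model, for which it is sharp: at every temperature, the critical coupling converges to its mean-field value as $d\to\infty$.
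\end{abstract}

\maketitle

\section{Introduction}

A spin glass whose couplings have a positive mean has two competing order parameters, the overlap and the magnetization. The latter is the basic example of what is called \textit{conventional} order in \cite{BS,Chen}. In mean-field models, the competition is settled by a max-min formula for the free energy \cite{Chen,WKChen}. For the Sherrington--Kirkpatrick (SK) model with couplings of mean $J/N$ and variance $1/N$, the ferromagnetic boundary is $J=\max(1,1/\beta)$ \cite{Toulouse,Pei}.

Such formulas are meant to predict the phases of lattice models. A computation of the free energy cannot confirm the prediction, because domain walls of small density are invisible in it. In this work, we prove conventional order for the nearest-neighbor model on $\Z^d$, with $d$ large but fixed, in the scaling of the mean-field model. At zero temperature, our result for the critical value of $J$ reads
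\begin{align*}
1\le J_c\le\sqrt{\pi/2}+o(1),\qquad d\to\infty.
\end{align*}
The constant $\sqrt{\pi/2}=1.253\ldots$ is the zero-temperature ferromagnetic boundary in the replica-symmetric phase diagram of \cite{SK}.

The usual tools are not available here. Almost half of the bonds are antiferromagnetic, so ferromagnetic correlation inequalities fail, and the disorder destroys reflection positivity. The Peierls argument fails for every fixed $J$: a contour with $n$ edges has mean energy of order $Jn/d$, while such contours have entropy of order $n\log d/d$ \cite{LM}.

Our proof compares constrained free energies without computing any of them. We define contours in terms of the local magnetization and approximate them by a family of negligible entropy. A contour is removed by a gauge transformation, which preserves the law of the disorder. The main task is to show that the free energy increases. Where the domain wall is sharp, this follows from an inequality for the correlation of two spins. Where it is thick, we raise the magnetization on one sublattice at a time. Both steps hold in an arbitrary environment, so no information on the overlap is needed.

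\subsection{Setting}

Let $d\ge2$ and $\Delta=2d$. We write $N(x)$ for the set of neighbors of $x\in\Z^d$ and
\begin{align*}
Pf(x)=\frac1\Delta\sum_{y\in N(x)}f(y).
\end{align*}
Distances are graph distances. Let $\Lambda\subseteq\Z^d$ be a finite cube. A configuration is an element $\sigma\in\{\pm1\}^{\Z^d}$ equal to $+1$ outside $\Lambda$. For an edge $e=\{x,y\}$, we write $\sigma_e=\sigma_x\sigma_y$. Given $\alpha\in[0,1]$, $J\ge0$, and independent standard Gaussians $(g_e)$ and $(g_x)$, we set
\begin{align*}
H(\sigma)=\sqrt{\frac\alpha\Delta}\sum_eg_e\sigma_e+\sqrt{1-\alpha}\sum_{x\in\Lambda}g_x\sigma_x,\qquad G(\sigma)=\frac J\Delta\sum_e\sigma_e,
\end{align*}
where $e$ ranges over the edges meeting $\Lambda$. The case $\alpha=1$ is the Edwards--Anderson (EA) model, and $\alpha=0$ is the random field Ising model (RFIM).

For $\beta\in(0,\infty)$, let $\la\cdot\ra$ be the Gibbs measure proportional to $e^{\beta(H+G)}$. For $\beta=\infty$, it is the uniform measure on the maximizers of $H+G$. We write $\nu(\cA)=\E\la\1_\cA\ra$. The conventional order parameter is the local magnetization $h=P\sigma$. The critical coupling is
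\begin{align*}
J_c(d,\alpha,\beta)=\inf\Big\{J\ge0:\ \liminf_{|\Lambda|\to\infty}\frac1{|\Lambda|}\sum_{x\in\Lambda}\E\la\sigma_x\ra>0\Big\}.
\end{align*}

With $z$ a standard Gaussian, we define
\begin{align*}
\varphi_\beta(t)=\E\tanh\beta(t+z),\qquad\varphi_\infty(t)=\E\sgn(t+z),\qquad J_*(\beta)=1/\varphi_\beta'(0).
\end{align*}
For $t\ge0$, we have $\varphi_\beta(t)=\P(|z+L/\beta|\le t)$, where $L$ is independent of $z$ with distribution function $(1+\tanh)/2$. Hence, on $\R_+$, the function $\varphi_\beta$ is strictly concave and increases with $\beta$. In particular, $J_*(\beta)$ decreases to $J_*(\infty)=\sqrt{\pi/2}$. For $J>J_*(\beta)$, let $m_*(\beta,J)$ be the unique positive solution of $m=\varphi_\beta(Jm)$.

\subsection{Main results}

\begin{theorem}\label{t.main}
Let $\beta_0\in(0,\infty]$, $J>J_*(\beta_0)$, and $0<\eta<m_*(\beta_0,J)$. There is $d_0=d_0(\beta_0,J,\eta)$ such that, for all $d\ge d_0$, $\alpha\in[0,1]$, $\beta\in[\beta_0,\infty]$, every cube $\Lambda$, and every $o\in\Lambda$,
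\begin{align*}
\nu(h_o<\eta)\le e^{-\sqrt d}.
\end{align*}
\end{theorem}

Together with the bounds in Appendix~\ref{s.app}, this gives the following.

\begin{corollary}[EA model]\label{c.EA}
For every $\beta\in(0,\infty]$, we have $J_c(d,1,\beta)\ge1$ for all $d$, and
\begin{align*}
\limsup_{d\to\infty}J_c(d,1,\beta)\le J_*(\beta).
\end{align*}
\end{corollary}

Thus, at the zero-temperature threshold, a bond is ferromagnetic with probability $\frac12+c_d/\sqrt d$, where $0.28<c_d<0.36$ for all large $d$.

\begin{corollary}[RFIM]\label{c.RF}
For every $\beta\in(0,\infty]$, we have $\lim_{d\to\infty}J_c(d,0,\beta)=J_*(\beta)$.
\end{corollary}

The curve $J=J_*(\beta)$ is the mean-field phase boundary found in \cite{SP}. Section~\ref{s.free} contains the estimates on constrained free energies, and Section~\ref{s.contours} the contour argument.

\begin{remark}
By Corollary~\ref{c.RF}, the threshold in Theorem~\ref{t.main} is optimal among those valid for all $\alpha$. For the EA model, we expect the limit of $J_c$ to be the SK value $\max(1,1/\beta)$, and we do not prove this. The loss occurs in Lemma~\ref{l.one}, which must allow the environment of a spin to be completely frozen.
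\end{remark}

\subsection{Related works}

The max-min formula was proposed in \cite{BS} and proved in \cite{Chen} for convex vector models. The Curie--Weiss interaction was treated earlier in \cite{WKChen}. Without ferromagnetic bias, the free energy of the EA model converges to that of the SK model as $d\to\infty$; see \cite{EAlarge} and the references therein. We do not use these results.

Ferromagnetic order in the EA model is classical when most bonds are ferromagnetic \cite{HM}. On the Nishimori line \cite{Nish}, which is $\beta=J$ here, gauge identities give other proofs \cite{AMMSS,GS}, but these do not yield order at lower temperatures. The lower bound in Corollary~\ref{c.EA} is a direct consequence of \cite{Nish,AB}. For the RFIM in $d\ge3$, order at weak disorder was proved in \cite{Imbrie,BK}, by a Peierls argument in \cite{DZ}, and up to the critical temperature of the pure model in \cite{DLX}. To our knowledge, low-temperature order in the present scaling was not known for either nearest-neighbor model.

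Several ideas are borrowed. Flipping the disorder together with the spins is from \cite{DZ}, and the accompanying chaining is from \cite{FFS}. Approximation of contours by random sampling goes back to Sapozhenko; see \cite{GK}. Coarse-graining along a few coordinates appears in \cite{BGP}. Step~1 of Proposition~\ref{p.thick} is a weak regularity argument \cite{FK,TTV}, applied to a spectral net as in \cite{BM}.

\section{Constrained free energies}\label{s.free}

\subsection{Preliminaries}

We fix $\beta_0,J,\eta$ as in Theorem~\ref{t.main}, so that $\varphi_{\beta_0}(J\eta)>\eta$. By continuity, we can assume $\beta_0<\infty$. We can also assume $\beta<\infty$, since our estimates are uniform in $\beta\ge\beta_0$ and $\nu$ converges as $\beta\to\infty$. Write $\varphi=\varphi_{\beta_0}$. We choose $t_0\in(0,J\eta)$ such that $\eta'=\varphi(J\eta-t_0)$ exceeds $\eta$, and set $J'=(J\eta-t_0)/\eta'<J$. By concavity,
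\begin{align}\label{e.phi}
\varphi(t)\ge\min(t/J',\eta'),\qquad\forall t\ge0.
\end{align}
Throughout, $d$ is large, and $K$ denotes constants depending only on $\beta_0,J,\eta$.

For a function $U$ of the configuration with values in $\R\cup\{-\infty\}$, we set
\begin{align*}
F[U;\cA]=\frac1\beta\log\sum_{\sigma\in\cA}e^{\beta(H(\sigma)+U(\sigma))},
\end{align*}
and we omit $\cA$ when there is no constraint. The Gaussians \textit{attached} to $S\subseteq\Lambda$ are the $g_x$ with $x\in S$ and the $g_e$ with $e$ meeting $S$. Let $\E_S$ integrate over them. Since $F[U]$ is $\sqrt{|S|}$-Lipschitz in these variables, Gaussian concentration gives the following.

\begin{lemma}\label{l.conc}
The difference $F[U']-F[U]$ exceeds its $\E_S$-mean by $r$ with probability at most $e^{-r^2/8|S|}$. In particular, if $\E_SF[G;\cA]\le\E_SF[G]-2r$ a.s., then
\begin{align}\label{e.conc}
\nu(\cA)\le e^{-\beta_0r}+e^{-r^2/8|S|}.
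\end{align}
If $\cA_1,\dots,\cA_n$ cover all configurations, then
\begin{align}\label{e.cover}
\E_SF[U]\le\max_k\E_SF[U;\cA_k]+\beta_0^{-1}\log n+\sqrt{2|S|\log n}.
\end{align}
\end{lemma}

\begin{lemma}\label{l.one}
Let $x\in\Lambda$, and let $\tau_x$ be either $\sigma_x$ or $-\sigma_x$. Let $U=U_0+a\tau_x$, where the functions $U_0$ and $a\ge0$ do not depend on $\sigma_x$. Then $\psi(t)=\E_{\{x\}}F[U+t\tau_x]$ satisfies
\begin{align*}
\psi(t)\ge\psi(-t),\qquad\psi'(t)\ge\varphi(t),\qquad\forall t\ge0.
\end{align*}
\end{lemma}

\begin{proof}
Let $g$ be the vector of Gaussians attached to $x$, and $f_\pm(g)=F[U;\tau_x=\pm1]$. Reversing both $g$ and $\sigma_x$ preserves $H$, so $a\ge0$ gives $f_+(g)\ge f_-(-g)$. Hence, the even part of $Y=(f_+-f_-)/2$ is nonnegative. Let $Y_0$ be its odd part, which is $1$-Lipschitz. For every $t\in\R$,
\begin{align*}
\psi'(t)=\E_{\{x\}}\tanh\beta(t+Y)\ge\tfrac12\E_{\{x\}}\big[\tanh\beta(t+|Y_0|)+\tanh\beta(t-|Y_0|)\big].
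\end{align*}
The right-hand side is odd in $t$, which gives the first claim. For $t\ge0$, the bracket decreases with $|Y_0|$. Since $0$ is a median of $Y_0$, Gaussian isoperimetry shows that $|Y_0|$ is stochastically smaller than $|z|$. Therefore, $\psi'(t)\ge\varphi_\beta(t)\ge\varphi(t)$.
\end{proof}

\subsection{Response of spins and of edges}

Let $K_1=4J/t_0$. For a finite set $S\subseteq\Z^d$ and signs $s\in\{\pm1\}^S$, we define
\begin{align*}
R_s(S)=\sum_{y\in S}\big(\eta'-s_y\sigma_y-K_1\1_{\{s_yh_y<\eta\}}\big).
\end{align*}
Each summand is at most $2$.

\begin{lemma}\label{l.response}
For every $r>0$, we have $\nu(R_s(S)\ge r)\le4\exp(-r^2/K|S|)$.
\end{lemma}

\begin{proof}
We can assume $r\le2|S|$. Sites outside $\Lambda$ contribute nonpositive terms. Splitting $S$ by parity, it suffices to prove the bound with prefactor $2$ when $S\subseteq\Lambda$ contains no edge. Then $G=G_0+J\sum_Sh_y\sigma_y$, where $G_0$ and $(h_y)_{y\in S}$ do not involve the spins in $S$. Set
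\begin{align*}
\widehat G=G_0+J\sum_{y\in S}\max(s_yh_y,\eta)s_y\sigma_y,\qquad n=|\{y\in S:s_yh_y<\eta\}|,
\end{align*}
so that $|G-\widehat G|\le2Jn$. Let $U_t=\widehat G-2Jn+t\sum_S(\eta'-s_y\sigma_y)$. We have $U_0\le G$, and $G\le U_{t_0}-t_0r$ on $\{R_s(S)\ge r\}$. For $t\le t_0$, the coefficient of $s_y\sigma_y$ in $U_t$ is at least $J\eta-t_0$. By Lemma~\ref{l.one}, the mean of $s_y\sigma_y$ in the corresponding Gibbs measure is at least $\eta'$. Thus, $\E_SF[U_t]$ is nonincreasing on $[0,t_0]$, and
\begin{align*}
\E_SF[G;R_s(S)\ge r]\le\E_SF[G]-t_0r.
\end{align*}
We conclude by \eqref{e.conc}.
\end{proof}

The next result says that neighboring spins are correlated in the direction of their local fields.

\begin{proposition}\label{p.edge}
There are $\kappa,\theta_1\in(0,1)$, depending only on $\beta_0,J,\eta$, with the following property. Let $M$ be a set of disjoint edges meeting $\Lambda$, and let $S$ be the set of their endpoints in $\Lambda$. Assume that each site of $S$ has at most $\theta_1\Delta$ neighbors in $S$. Let $b\in[\eta,1]^S$, and let $\tau=s\sigma$ for fixed signs $s$ equal to $+1$ at the endpoints outside $\Lambda$. Then the event
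\begin{align*}
\cA=\Big\{\sum_{e\in M}\tau_e\le\kappa|M|,\quad\sum_{x\in S}(s_xh_x-b_x)^2\le\theta_1^2|M|\Big\}
\end{align*}
satisfies $\nu(\cA)\le2e^{-|M|/K}$.
\end{proposition}

\begin{proof}
\textit{Step~1.} We extract a Gaussian field from the couplings. For $x\in S$, let $h'_x=P(\sigma\1_{S^c})(x)$. Then $G=G_0+J\sum_Sh'_x\sigma_x+G_1$, where $G_0$ does not involve the spins in $S$ and $|G_1|\le J\theta_1|M|$. The event
\begin{align*}
\cA'=\big\{\|sh'-b\|_{\ell^2(S)}\le3\theta_1\sqrt{|M|}\big\}
\end{align*}
contains $\cA$ and does not involve the spins in $S$ either.

For the edges $e$ from a given $x\in S$ to $S^c$, we realize $g_e$ as $z_x/\sqrt\Delta+\tilde g_e$. Here, $z_x$ is a standard Gaussian, and $(\tilde g_e)$ is an independent Gaussian vector with covariance $\delta_{ee'}-1/\Delta$. This gives
\begin{align*}
H=\widetilde H+\sum_{x\in S}\big(\sqrt\alpha\,z_xh'_x+\sqrt{1-\alpha}\,g_x\big)\sigma_x,
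\end{align*}
with $\widetilde H$ independent of $(z_x,g_x)_{x\in S}$. On $\cA'$, replacing $h'$ by $sb$ changes $H+G$ by at most $3\theta_1\sqrt{|M|}\,\|J+\sqrt\alpha z\|_{\ell^2(S)}$. After the replacement, the field acting on $\tau_x$ is $Jb_x+\zeta_xz'_x$, with $\zeta_x\in[\eta,1]$ and $z'_x$ standard Gaussian. Set
\begin{align*}
\Psi(\lambda)=\E_S\frac1\beta\log\sum_{\sigma\in\cA'}\exp\beta\Big(\widetilde H+G_0+\sum_{x\in S}(Jb_x+\zeta_xz_x')\tau_x-\lambda\sum_{e\in M}\tau_e\Big).
\end{align*}
For $\lambda\ge0$, we have obtained
\begin{align}\label{e.Psi}
\E_SF[G;\cA]-\E_SF[G]\le\Psi(\lambda)-\Psi(0)+\lambda\kappa|M|+12(J+1)\theta_1|M|.
\end{align}

\textit{Step~2.} Fix $e=\{x,y\}\in M$ with $x,y\in S$. Consider the Gibbs measure in $\Psi(\lambda)$ with the single term $-\lambda\tau_e$ removed. We show that $\E_S\la\tau_e\ra\ge3\kappa$ for a suitable $\kappa$.

Summing out all other spins leaves, besides the two explicit fields, an energy $u\tau_x+v\tau_y+w\tau_x\tau_y$. Reversing the Gaussians of $\widetilde H$ attached to $x$ maps $(u,v,w)$ to $(-u,v,-w)$, and similarly at $y$. Each of $u,v,w$ is therefore an odd $1$-Lipschitz function of a Gaussian vector with covariance at most the identity. So it has second moment at most $1$, and $\max(|u|,|v|,|w|)\le3$ with probability at least $2/3$.

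Two spins with coupling $w$ and fields $p,q$ have correlation
\begin{align*}
c_w(p,q)=\frac{k+AB}{1+kAB},\qquad k=\tanh\beta w,\quad A=\tanh\beta p,\quad B=\tanh\beta q.
\end{align*}
We have $\partial_A\partial_Bc_w=(1-k^2)(1-kAB)(1+kAB)^{-3}>0$. Hence, $\rho_w=\frac14\partial_p\partial_qc_w\,\mathrm dp\,\mathrm dq$ is a probability measure on $\R^2$. Averaging over the two reversals and the signs of $z'_x,z'_y$, we get
\begin{align*}
\E_S\la\tau_e\ra=\E_S\,\rho_w\big\{(p,q):\ |p-u-\zeta_xz'_x|\le Jb_x,\ |q-v-\zeta_yz'_y|\le Jb_y\big\}.
\end{align*}
Each marginal of $\rho_w$ gives mass $\frac12(\tanh\beta(r+w)+\tanh\beta(r-w))$ to $[-r,r]$. For $|w|\le3$ and $r=3+2/\beta_0$, this implies $\rho_w([-r,r]^2)\ge1/2$. If also $|u|,|v|\le3$, each point of $[-r,r]^2$ lies in the above rectangle with probability at least $1/K$ over $z'_x,z'_y$. The claim follows.

If $x\notin\Lambda$, then $\tau_e=\tau_y$. Its mean is the probability that $|v+\zeta_yz'_y+L/\beta|\le Jb_y$, which is again at least $1/K$.

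\textit{Step~3.} We restore the removed term by increasing its strength from $0$ to $\lambda$. The derivative of $\E_S\la\tau_e\ra$ is $-\beta\E_S\operatorname{Var}(\tau_e)$, where $\operatorname{Var}$ is the Gibbs variance. For $\pm1$ variables, $\operatorname{Var}(\tau_e)\le\operatorname{Var}(\tau_x)+\operatorname{Var}(\tau_y)$. For $x\in S$, integration by parts gives
\begin{align*}
\beta\,\E_S\operatorname{Var}(\tau_x)=\zeta_x^{-1}\E_S\,z'_x\la\tau_x\ra\le1/\eta.
\end{align*}
Hence, $\Psi'\le-2\kappa|M|$ on $[0,\kappa\eta/2]$. We take $\lambda=\kappa\eta/2$ and $\theta_1=\lambda\kappa/(24(J+1))$ in \eqref{e.Psi}, and apply \eqref{e.conc}.
\end{proof}

\subsection{Raising the magnetization}

Fix $X\subseteq\Lambda$ and $s\in\{\pm1\}^X$, and let $\tau$ be either $\sigma$ or $-\sigma$. Let $Q$ be the restriction of the matrix $P$ to $X\times X$, and let $p=1-Q1$ be the fraction of neighbors outside $X$. For $v\in\R^X$, we set
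\begin{align*}
\cE(v)=J\eta'\,p\cdot v+\tfrac J2\,v\cdot Qv.
\end{align*}
Let $U=U_0+\sum_{x\in X}a_x\tau_x$, where $U_0$ and $a_x\ge0$ depend only on the spins outside $X$. We write $c_0=(J-J')\eta'/2$. Products and absolute values of vectors are taken entry-wise.

\begin{proposition}\label{p.thick}
Let $\delta\in(0,1)$, and let $d$ be large depending on $\delta$. There are a set $\cM\subseteq[-1,1]^X$ with $\log|\cM|\le C_\delta(1+|X|/d)$ and a cover $(\cR_\mu)_{\mu\in\cM}$ of $\{\pm1\}^X$ such that, for every $\mu\in\cM$,
\begin{gather}
|p\cdot(\tau-\mu)|+\|Q(s\tau-s\mu)\|_1\le6\delta|X|,\qquad\forall\tau\in\cR_\mu,\label{e.reg}\\
\E_XF[U+\cE(\tau)]\ge\E_XF[U;\cR_\mu]+\cE(|\mu|)+c_0\sum_{x\in X}(\eta'-|\mu_x|)_+-K\delta|X|.\label{e.raise}
\end{gather}
\end{proposition}

\begin{proof}
For $\mu\in[-1,1]$ and $b\in\R$, let $\bar\mu=\max(|\mu|,\eta')$, $\gamma(\mu)=(\bar\mu^2-\mu^2)/2$, and
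\begin{align*}
u(\mu,b)=\begin{cases}b,&b<0,\\ \sgn(\mu)\,b,&b\ge0,\ |\mu|\ge\eta',\\ \sgn(\mu)\min(b,J'|\mu|),&b\ge0,\ |\mu|<\eta'.\end{cases}
\end{align*}
This function is $1$-Lipschitz in $b$. Any $\psi$ as in Lemma~\ref{l.one} satisfies
\begin{align}\label{e.u}
\psi(b)\ge\psi(u)-u\mu+b\bar\mu-J'\gamma(\mu),\qquad u=u(\mu,b).
\end{align}
Indeed, for $b<0$ this follows from $\bar\mu\ge\mu$. For $b=|u|$, it follows from $\psi(b)\ge\psi(u)$ and $b(\bar\mu-|\mu|)\le J'\gamma(\mu)$. In the remaining case, $|\mu|<\eta'$ and $b>J'|\mu|$. Then \eqref{e.phi} gives
\begin{align*}
\psi(b)-\psi(u)\ge\int_{J'|\mu|}^b\min(t/J',\eta')\,\mathrm dt\ge b\eta'-\tfrac{J'}2(\eta'^2+\mu^2),
\end{align*}
which is \eqref{e.u}.

\textit{Step~1.} We construct the cover. Since $\operatorname{tr}Q^2\le|X|/\Delta$, at most $16|X|/(\delta^2\Delta)$ eigenvalues of $Q$ exceed $\delta/4$ in modulus. Taking a net for the corresponding spectral projection, we find $\cV\subseteq[-1,1]^X$ with $\log|\cV|\le C_\delta|X|/d$ such that every $v\in[-1,1]^X$ satisfies $\|Q(v-v')\|_1\le\delta|X|$ for some $v'\in\cV$.

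Let $X_0$ and $X_1$ be the even and odd sites of $X$. The \textit{tests} for $\mu\in[-1,1]^X$ are the restrictions to $X_0$ and to $X_1$ of
\begin{align*}
p,\qquad sQv,\qquad J^{-1}u\big(\mu,J(\eta'p+Qv)\big),\qquad v\in\cV.
\end{align*}
They are bounded by $1$. Let $\cR_\mu$ be the set of $\tau$ such that $|f\cdot(\tau-\mu)|\le\delta|X|$ for every test $f$. Then \eqref{e.reg} holds. Moreover, $\cR_\mu=\cR^0\cap\cR^1$, where $\cR^i$ involves only the spins in $X_i$.

Given $\tau$, start from $\mu=0$. Whenever a test $f$ fails, replace $\mu$ by $\mu\pm\delta f$, truncated to $[-1,1]^X$. With the right sign, this decreases $\|\tau-\mu\|_2^2$ by at least $\delta^2|X|$. So $\tau\in\cR_\mu$ after at most $\delta^{-2}$ steps. We let $\cM$ be the set of outcomes. Its size is at most $(12|\cV|+1)^{1/\delta^2}$.

\textit{Step~2.} Fix $\mu\in\cM$. We abbreviate $\Phi[W]=\E_XF[U+W]$ and write $(f,f')_i=\sum_{X_i}f_xf'_x$. We set
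\begin{align*}
T_i=J\eta'(p,\bar\mu)_i-J'\sum_{x\in X_i}\gamma(\mu_x).
\end{align*}
Let $W$ be a function, possibly taking the value $-\infty$, that does not involve the spins in $X_i$. For every $v\in[-1,1]^X$, we have
\begin{align}\label{e.half}
\Phi[W+J(\eta'p+Qv,\tau)_i]\ge\Phi[W;\cR^i]+J(Qv,\bar\mu)_i+T_i-3J\delta|X|.
\end{align}
To see this, use \eqref{e.u} to replace the field $b_x=J(\eta'p+Qv)_x$ by $u_x=u(\mu_x,b_x)$, one site of $X_i$ at a time. Then restrict to $\cR^i$, on which $(u,\tau-\mu)_i\ge-3J\delta|X|$.

\textit{Step~3.} On $X_0$, the vector $Q\tau$ involves only odd spins, and $\frac12\tau\cdot Q\tau=(Q\tau,\tau)_0$. For $v\in\cV$, let $\cC_v=\{\|Q(\tau-v)\|_{\ell^1(X_0)}\le\delta|X|\}$. On this event, we can replace $(Q\tau,\tau)_0$ by $(Qv,\tau)_0$, and $(Qv,\bar\mu)_0$ by $(Q\tau,\bar\mu)_0=(Q\bar\mu,\tau)_1$, each with an error of at most $\delta|X|$. Hence, \eqref{e.half} with $i=0$ gives
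\begin{align*}
\Phi[\cE(\tau)]\ge\Phi[J(\eta'p+Q\bar\mu,\tau)_1;\cC_v\cap\cR^0]+T_0-K\delta|X|.
\end{align*}
This holds for every $v\in\cV$. By \eqref{e.cover}, we can drop the constraint $\cC_v$ at a cost $C_\delta|X|/\sqrt d\le\delta|X|$. Applying \eqref{e.half} with $i=1$ and $v=\bar\mu$, we arrive at
\begin{align*}
\Phi[\cE(\tau)]\ge\Phi[0;\cR_\mu]+\cE(\bar\mu)-J'\sum_{x\in X}\gamma(\mu_x)-K\delta|X|.
\end{align*}
Finally, let $w=\bar\mu-|\mu|=(\eta'-|\mu|)_+$. Since $\eta'p+Q\bar\mu\ge\eta'$ and $\|Q\|\le1$,
\begin{align*}
\cE(\bar\mu)-\cE(|\mu|)=Jw\cdot(\eta'p+Q\bar\mu)-\tfrac J2w\cdot Qw\ge J\sum_{x\in X}\big(\eta'w_x-\tfrac12w_x^2\big)=J\sum_{x\in X}\gamma(\mu_x).
\end{align*}
As $\gamma(\mu_x)\ge\eta'w_x/2$, we obtain \eqref{e.raise}.
\end{proof}

\section{Proof via contours}\label{s.contours}

Let $\eps\in(0,1)$ be a small number, to be chosen at the end in terms of $\beta_0,J,\eta$. We set
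\begin{gather*}
\theta_0=\min\Big\{\frac{\theta_1}{10},\frac{\eta'-\eta}{K_1+1}\Big\},\qquad\Theta=\{2^{-k}\theta_0:\ 0\le k\le8/\eps\},\qquad\theta_*=\min\Theta,\\
q=\lceil2/\theta_1\rceil,\qquad\eps_1=\eps\min\Big\{\frac1{K_1+2},\frac{\theta_1^2}{32q}\Big\}.
\end{gather*}
The constants $C,c>0$ may depend on $\beta_0,J,\eta,\eps$. The constants $K$ do not depend on $\eps$.

\subsection{Contours}

Let $\omega(x)=\sgn h_x$ if $|h_x|\ge\eta$, and $\omega(x)=0$ otherwise. Outside $\Lambda$, we have $\omega=1$. A site is \textit{irregular} for $\omega$ if $\omega$ vanishes there or takes a different value at a neighbor. A \textit{contour} $\Gamma$ is a connected component of the set of sites within distance $5$ of an irregular site. We denote by $I_\Gamma$ the set of irregular sites in $\Gamma$.

\begin{lemma}\label{l.contour}
For each contour $\Gamma$, there is $\omega^\Gamma:\Z^d\to\{0,\pm1\}$ that agrees with $\omega$ on $\Gamma$ and whose set of irregular sites is $I_\Gamma$. It equals a constant $\iota\in\{\pm1\}$ outside $\Lambda$. If $\omega(o)\ne1$, then some contour satisfies $\omega^\Gamma(o)\ne\iota$.
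\end{lemma}

\begin{proof}
Let $\omega'$ be $\omega$ with its zeros replaced by $1$. Label an edge $e$ by $\omega'_e$ if $e\subseteq\Gamma$, and by $1$ otherwise. A plaquette carrying a label $-1$ lies in $\Gamma$, so the product of the labels around every plaquette is $1$. Hence, the labels are of the form $\xi_e$ for some $\xi:\Z^d\to\{\pm1\}$. Since $\Gamma$ is connected, we can take $\xi=\omega'$ on $\Gamma$. The function equal to $\omega$ on $\Gamma$ and to $\xi$ elsewhere has the first two properties.

The last assertion is clear if $\omega(o)=0$. If $\omega(o)=-1$, then $\omega'$ changes sign an odd number of times along a half-line from $o$, and some contour contains an odd number of these changes.
\end{proof}

From now on, we only consider contours with $\omega^\Gamma(o)\ne\iota$. An edge is \textit{cut} if $\omega^\Gamma$ differs at its endpoints. The \textit{size} of $\Gamma$ is
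\begin{align*}
D=|\{\omega^\Gamma=0\}|+\Delta^{-1}|\{\text{cut edges}\}|.
\end{align*}
Let $\varrho(x)=1$ if $\omega^\Gamma(x)=0$. Otherwise, let $\varrho(x)$ be the fraction of cut edges at $x$. Then $\sum_x\varrho(x)\le2D$ and $|I_\Gamma|\le2\Delta D$.

We fix a maximal subset $\cN\subseteq I_\Gamma$ with mutual distances larger than $10$, and call it the \textit{skeleton}. It is connected by steps of length at most $31$. Also, $I_\Gamma$ meets both halves of a coordinate line through $o$. Hence, at most $d^{Cn}$ skeletons have $n$ points.

A site is \textit{$(\theta,s)$-pure} if $\omega^\Gamma=s$ at all but at most $\theta\Delta$ of its neighbors.

\begin{lemma}\label{l.square}
If $p_\pm$ is the fraction of neighbors of $x$ that are $(\theta,\pm1)$-pure, then $\min(p_+,p_-)\le2\theta$.
\end{lemma}

\begin{proof}
There are $p_+p_-\Delta^2$ pairs of unit vectors $(v,v')$ such that $x+v$ is $(\theta,1)$-pure and $x+v'$ is $(\theta,-1)$-pure. The value $\omega^\Gamma(x+v+v')$ differs from $1$ for at most $p_+\theta\Delta^2$ pairs, and from $-1$ for at most $p_-\theta\Delta^2$ pairs. So $p_+p_-\le\theta(p_++p_-)$.
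\end{proof}

A site $x$ within distance $3$ of $I_\Gamma$ is a \textit{flaw} of sign $s\in\{\pm1\}$ if it is $(\theta_0,s)$-pure and $\omega(x)\ne s$. In this case,
\begin{align}\label{e.flaw}
R_s(N(x))\ge(\eta'-\eta-K_1\theta_0)\Delta\ge\theta_0\Delta.
\end{align}

\begin{lemma}\label{l.skeleton}
Outside an event of $\nu$-probability at most $e^{-cd}$, every contour satisfies
\begin{align}\label{e.skeleton}
|\cN|\le CD/d,\qquad\text{and in particular}\qquad D\ge cd.
\end{align}
\end{lemma}

\begin{proof}
Let $\theta=\theta_0/3$, and let $y\in\cN$ have no flaw within distance $3$. We claim that the sum of $\varrho$ over the ball of radius $4$ around $y$ is at least $\theta^2\Delta$.

Suppose not. Then fewer than $\theta\Delta$ sites of this ball have $\varrho>\theta$. By Lemma~\ref{l.square}, each $x$ within distance $3$ of $y$ is $(3\theta,s)$-pure for some sign $s$. As $x$ is not a flaw, $\omega(x)=s$ and $\varrho(x)\le3\theta$. In particular, $y$ belongs to a cut edge $e$. At least $(1-6\theta)\Delta\ge\Delta/2$ translates of $e$ by a unit vector are cut, and the same holds for each of these translates. So at least $(\Delta^2/4-\Delta)/2$ sites at distance $2$ from $y$ have $\varrho\ge1/\Delta$, a contradiction.

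Thus, \eqref{e.skeleton} holds unless half of the $n$ points of $\cN$ have a flaw within distance $3$. In that case, there are at least $n/4$ such flaws with the same sign and disjoint neighborhoods. They can be chosen in at most $d^{Cn}$ ways. By \eqref{e.flaw} and Lemma~\ref{l.response}, each choice has probability at most $4e^{-cdn}$. We sum over $n\ge1$.
\end{proof}

Henceforth, all contours are assumed to satisfy \eqref{e.skeleton}.

\subsection{Descriptions of contours}

We will specify sets by lists of marked sites. If the sites lie in a given set of size $|\cN|d^C$ and there are $d^C$ possible marks, then the number of sets of at most $k$ marked sites is bounded by
\begin{align}\label{e.count}
\exp\big(C(|\cN|+k)\log d\big).
\end{align}

\begin{lemma}\label{l.sample}
Let $f:\Z^d\to\{0,\pm1\}$ have finite support. There is a set of at most $Cd^{-1/2}|\supp f|$ marked sites, within distance $1$ of $\supp f$, that determines $Pf$ everywhere up to an error $\theta_*/4$.
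\end{lemma}

\begin{proof}
Let $T$ contain each site of $\supp f$ independently with probability $d^{-1/2}$, and let $\hat f=d^{1/2}P(f\1_T)$. Then $\hat f(x)$ has mean $Pf(x)$ and variance at most $d^{-1/2}P|f|(x)$. So the expected number of sites with $|\hat f-Pf|>\theta_*/4$ is at most $Cd^{-1/2}|\supp f|$. For a suitable $T$, we record $f$ on $T$ and the exact value of $Pf$ at these exceptional sites.
\end{proof}

Choose the ten coordinate directions with the fewest cut edges. Together, they have at most $20D$ cut edges. For $\ell$ a power of $2$, partition $\Z^d$ into \textit{tiles} of side $\ell$ in these directions and side $1$ in the others. Let $A$ be one of the finite sets
\begin{align*}
A^1=\{\omega^\Gamma\ne\iota\},\qquad A^2=\{\omega^\Gamma=-\iota\},
\end{align*}
and let $A_\ell$ be the union of the tiles in which $A$ has density above $1/2$. Let $T$ be a tile, or two tiles adjacent in the first chosen direction. By the isoperimetric inequality in a ten-dimensional box, $\min(|T\cap A|,|T\setminus A|)$ is at most $C\ell$ times the number of cut edges in $T$. It follows that
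\begin{align}\label{e.coarse}
|A\triangle A_\ell|\le C\ell D,
\end{align}
and that $A_\ell$ separates at most $CD\ell^{-9}$ such adjacent pairs. These pairs determine $A_\ell$. Each of them meets $I_\Gamma$, and so does each tile meeting $A\triangle A_\ell$.

Let $\ell_0$ be the power of $2$ in $[d^{1/5},2d^{1/5})$. We apply Lemma~\ref{l.sample} to $\1_A-\1_{A_{\ell_0}}$ for both choices of $A$. Given $\iota$ and the ten directions, a total of $CDd^{-3/10}$ marked sites then determines functions $u_\pm$ with
\begin{align*}
|u_\pm-P\1_{\{\omega^\Gamma=\pm1\}}|\le\theta_*/4.
\end{align*}
Since $\sum_{\theta\in\Theta}\theta\,|\{\varrho>\theta/2\}|\le8D$, we can choose $\theta\in\Theta$ with $\theta\,|\{\varrho>\theta/2\}|\le\eps D$. The \textit{thick part} of the contour is
\begin{align*}
X=\{x:\ \max(u_+(x),u_-(x))<1-3\theta/4\}.
\end{align*}
We have $\varrho>\theta/2$ on $X$, and thus
\begin{align}\label{e.X}
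X\subseteq I_\Gamma\cap\Lambda,\qquad\theta|X|\le\eps D.
\end{align}

For $x\notin X$, let $s_x$ be the sign attaining the maximum. Then $x$ is $(\theta,s_x)$-pure, and $s=\iota$ outside $\Lambda$. For $x\in X$, let $s_x$ be the majority value of $s$ on $N(x)\setminus X$, with ties broken in favor of $+1$. An edge from $X$ to $X^c$ with $s_e=-1$ is a \textit{minority edge}. By Lemma~\ref{l.square} and \eqref{e.X},
\begin{align}\label{e.minority}
|\{\text{minority edges}\}|\le2\eps\Delta D.
\end{align}
Let $E^\sharp$ be the set of edges disjoint from $X$ with $s_e=-1$. This is the \textit{sharp part} of the contour.

The \textit{description} of $\Gamma$ is the tuple $(\cN,\iota,A^1_{\ell_0},\theta,X,s)$. By \eqref{e.count}, the set $\mathfrak D_D$ of descriptions of contours of size $D$ satisfies
\begin{align}\label{e.entropy}
\log|\mathfrak D_D|\le CDd^{-3/10}\log d.
\end{align}

Finally, let $B=\{x\notin X:\omega^\Gamma(x)\ne s_x\}$. This set is not determined by the description. Its elements have $\varrho\ge1/2$ and are flaws. In particular, $B\subseteq I_\Gamma$ and $|B|\le4D$. We write $\tau=s\sigma$.

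\begin{lemma}\label{l.typical}
Fix a description in $\mathfrak D_D$. Outside an event of $\nu$-probability at most $e^{-cD}$, every contour of size $D$ with this description satisfies:
\begin{enumerate}
\item[(a)] $|B|\le\eps_1D$;
\item[(b)] at most $\eps_1D$ sites $x\in X$ have $R_s(N(x)\setminus X)\ge\theta\Delta$;
\item[(c)] $\sum_{e\in E^\sharp}(\tau_e-\kappa)\ge-\eps\Delta D$.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose that (a) or (b) fails. Then there is $Z\subseteq I_\Gamma$ with $|Z|\ge\eps_1D/2$ such that $R_{s'}(V_x)\ge\theta\Delta$ for all $x\in Z$. In the first case, $V_x=N(x)$ and $s'$ is constant, by \eqref{e.flaw}. In the second, $V_x=N(x)\setminus X$ and $s'=s$.

Select points of $Z$ one by one, so that each has at most $\theta\Delta/4$ neighbors in the union of the previous neighborhoods. If this stops after $k$ steps, then counting edges gives $|Z|\theta\Delta/4\le k\Delta^2$. We can therefore select $k=\lceil\theta\eps_1D/8\Delta\rceil$ points. The union $S$ of their sets $V_x$ has $|S|\le k\Delta$ and $R_{s'}(S)\ge k\theta\Delta/2$. By Lemma~\ref{l.response}, each selection has probability at most $4e^{-cD}$. By \eqref{e.count}, there are at most $\exp(CD\log d/d)$ selections.

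Now suppose that (a) holds and (c) fails. Let $n_j$ be the number of cut edges in direction $j$, so that $\sum_j(n_j+2D)\le2\Delta D$. Split the edges of $E^\sharp$ in direction $j$ into $2q$ classes, according to $x_j$ modulo $2$ and $\sum_{i\ne j}ix_i$ modulo $q$, where $x$ is the lower endpoint. For some $j$ and some class $M$,
\begin{align*}
\sum_{e\in M}(\tau_e-\kappa)\le-\frac\eps{4q}(n_j+2D),\qquad\text{and hence}\qquad|M|\ge\frac\eps{8q}(n_j+2D).
\end{align*}
The edges of $M$ are disjoint. Each endpoint is adjacent to at most $\Delta/q+2\le\theta_1\Delta$ other endpoints.

Let $V\subseteq I_\Gamma$ be the set of endpoints of the cut edges in direction $j$. The two endpoints of an edge of $M$ are pure with opposite signs, so all but $2\theta\Delta$ of its unit translates are cut. Hence, each endpoint $x$ lies in $\Gamma$ and satisfies $|h_x-P(\sigma\1_V)(x)|\le2\theta$. If $x\notin\Lambda$, it follows that $s_x=\iota=\omega(x)=1$.

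By Lemma~\ref{l.sample}, $Cn_jd^{-1/2}$ marked sites determine a function $\hat f$ within $\theta$ of $P(\sigma\1_V)$. Let $b_x$ be the point of $[\eta,1]$ closest to $s_x\hat f(x)$. Then $|s_xh_x-b_x|\le3\theta$ at every endpoint $x\notin B$. Summing over the endpoints, we get
\begin{align*}
\sum_x(s_xh_x-b_x)^2\le18\theta^2|M|+4\eps_1D\le\theta_1^2|M|.
\end{align*}
By Proposition~\ref{p.edge}, each choice of $(M,b)$ has probability at most $2e^{-c(n_j+D)}$. Given $n_j$, there are at most $\exp(C(n_j+D)d^{-1/2}\log d)$ choices. We sum over $n_j$.
\end{proof}

\subsection{Change of gauge}

For $A\subseteq\Z^d$, reverse the sign of $g_x$ for $x\in A\cap\Lambda$, and of $g_e$ when $e$ has exactly one endpoint in $A\cap\Lambda$. Let $F^A$ denote $F$ computed with this disorder, which has the same law as the original one.

\begin{lemma}\label{l.chain}
With probability at least $1-\exp(-D^{2/3})$, every description in $\mathfrak D_D$ satisfies $F^{\{s\ne\iota\}}[G]\le F[G]+\eps D$.
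\end{lemma}

\begin{proof}
For two sets $A,A'$, let $S=(A\triangle A')\cap\Lambda$. The difference $F^A[G]-F^{A'}[G]$ has $\E_S$-mean zero and is $2\sqrt{|S|}$-Lipschitz in the Gaussians attached to $S$. So it exceeds $r$ with probability at most $e^{-r^2/8|S|}$. We apply this along the chain
\begin{align*}
\{s\ne\iota\},\quad A^1_{\ell_0},\quad A^1_{2\ell_0},\quad A^1_{4\ell_0},\quad\dots,\quad\emptyset.
\end{align*}
It ends at a scale at most $\max(\ell_0,CD^{1/9})\le CD^{1/5}$. We assign the scale $\ell_0$ to the first link, and $\ell$ to the link $(A^1_\ell,A^1_{2\ell})$. The set $\{s\ne\iota\}$ differs from $A^1$ only on $X\cup B$. By \eqref{e.coarse}, the two sets in a link of scale $\ell$ therefore differ by at most $C\ell D$ sites.

We count the possible links. If $A^1_\ell$ is not empty, it is determined by the ten directions and $k=\lfloor CD\ell^{-9}\rfloor\ge1$ marked sites of $I_\Gamma$, with repetitions allowed. Some walk from $o$ of length at most $CdD$ visits all of $I_\Gamma$. Order the $k$ sites along this walk. Their successive differences form a vector in $\Z^{kd}$ of $\ell^1$-norm at most $CdD$, and there are at most $(C(1+D/k))^{kd}$ such vectors. Using $d\le\ell^5$, and \eqref{e.entropy} for the first link, we find at most $\exp(CD\ell^{-3/2}\log\ell)$ links of scale $\ell$.

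A given link of scale $\ell$ contributes more than $D\ell^{-1/5}$ with probability at most $\exp(-cD\ell^{-7/5})$. Since $7/5<3/2$ and $D\ell^{-7/5}\ge cD^{18/25}$, the union bound over all links and scales is at most $\exp(-D^{2/3})$. Outside this event, the total along any chain is at most $CDd^{-1/25}\le\eps D$.
\end{proof}

\subsection{Proof of main results}

\begin{proof}[Proof of Theorem~\ref{t.main}]
Fix a description in $\mathfrak D_D$. We use Proposition~\ref{p.thick} with its $X$ and $s$, and with $\delta=\theta_*$, so that $\delta|X|\le\eps D$. For $\mu\in\cM$, let $\cA_\mu$ be the set of configurations such that $\tau|_X\in\cR_\mu$ and some contour of size $D$ with this description satisfies (a)--(c). Assume that $\cA_\mu$ is not empty. We write $m=s\mu$ and define
\begin{align*}
\cG=\frac{2J\kappa}\Delta|E^\sharp|+2J\eta'\sum_{x\in X}p_x(\mu_x)_-+J\sum_{x,y\in X}Q_{xy}(m_xm_y)_-+c_0\sum_{x\in X}(\eta'-|\mu_x|)_+,
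\end{align*}
where $t_-=\max(-t,0)$.

\textit{Step~1.} We show that removing the contour gains about $\cG$. For $x\in X$, let $a_x=P(\tau\1_{X^c})(x)$. We have
\begin{align*}
R_s(N(x)\setminus X)=\Delta\big(\eta'p_x-a_x-K_1P\1_B(x)\big).
\end{align*}
So (a), (b), and \eqref{e.X} imply that, on $\cA_\mu$,
\begin{align}\label{e.a}
\sum_{x\in X}(\eta'p_x-a_x)_+\le\theta|X|+(K_1+2)\eps_1D\le2\eps D.
\end{align}
We define
\begin{align*}
U(\tau)=\frac J\Delta\sum_{e\cap X=\emptyset}\tau_e+J\sum_{x\in X}(a_x-\eta'p_x)_+\tau_x
\end{align*}
when the left-hand side of \eqref{e.a} is at most $2\eps D$, and $U=-\infty$ otherwise. This function has the form required in Proposition~\ref{p.thick}. Where it is finite,
\begin{align}\label{e.G}
|G(\tau)-U(\tau)-\cE(\tau)|\le2J\eps D.
\end{align}

The energies $G(\sigma)$ and $G(\tau)$ differ only on $E^\sharp$, on minority edges, and on edges inside $X$. We treat these with (c), \eqref{e.minority}, and \eqref{e.reg}, respectively. On $\cA_\mu$, this gives
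\begin{align}\label{e.upper}
G(\sigma)\le U(\tau)+J\eta'p\cdot\mu+\tfrac J2m\cdot Qm-\frac{2J\kappa}\Delta|E^\sharp|+K\eps D.
\end{align}

Let $A=\{s\ne\iota\}\subseteq\Lambda$. The map $\sigma\mapsto\sigma'=\iota s\sigma$ is a bijection of configurations. The value $H(\sigma)$ equals the energy of $\sigma'$ for the disorder reversed on $A$. Also, $\tau=\iota\sigma'$ and $G(\tau)=G(\sigma')$. Viewing $U$ as a function of $\sigma'$, we deduce from \eqref{e.G} and \eqref{e.raise} that
\begin{align*}
\E_XF^A[U;\cR_\mu]\le\E_XF^A[G]-\cE(|\mu|)-c_0\sum_{x\in X}(\eta'-|\mu_x|)_++K\eps D.
\end{align*}
Since $|X|\le CD$, Lemma~\ref{l.conc} allows us to remove $\E_X$ at a cost $\eps D$, with probability at least $1-e^{-cD}$. On this event, \eqref{e.upper} yields
\begin{align}\label{e.gain}
F[G;\cA_\mu]\le F^A[G]-\cG+K\eps D.
\end{align}

\textit{Step~2.} We show that
\begin{align}\label{e.D}
D\le K(\cG+\eps D).
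\end{align}
Let $\eta''=(\eta+\eta')/2$ and $W=\{x\in X:|\mu_x|<\eta''\}$. The last term of $\cG$ gives $|W|\le K\cG$. Define $\hat s=\sgn m$ on $X\setminus W$, and $\hat s=s$ elsewhere. Let $n$ be the number of edges with $\hat s_e=-1$.

Consider such an edge that avoids $W$ and is not a minority edge. Either it belongs to $E^\sharp$, or it joins $X^c$ to some $x\in X$ with $\mu_x\le-\eta''$, or it joins $x,y\in X$ with $m_xm_y\le-\eta''^2$. These cases are counted by the first three terms of $\cG$. Hence, $n/\Delta\le K(\cG+\eps D)$.

Take any $\sigma\in\cA_\mu$ and $x\in X$. Splitting $h_x=Q\sigma(x)+P(\sigma\1_{X^c})(x)$, we get $\hat s_xh_x\ge\eta''-r_x$, where
\begin{align*}
r_x=2P\1_W(x)+2P\1_{\{\hat s\ne\hat s_x\}}(x)+(\eta'p_x-a_x)_++|Q(\sigma-m)(x)|.
\end{align*}
By \eqref{e.a} and \eqref{e.reg}, we have $\sum_Xr_x\le K(\cG+\eps D)$. Since $\eta''>\eta$, it follows that $\omega^\Gamma=\hat s$ at all but $K(\cG+\eps D)$ sites of $X$. Outside $X$, they differ only on $B$. As $D\le2|\{\omega^\Gamma\ne\hat s\}|+n/\Delta$, we obtain \eqref{e.D}.

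\textit{Step~3.} The constants in \eqref{e.gain} and \eqref{e.D} do not depend on $\eps$. We fix $\eps$ so small that these two bounds and Lemma~\ref{l.chain} give $F[G;\cA_\mu]\le F[G]-cD$, and thus $\la\1_{\cA_\mu}\ra\le e^{-\beta_0cD}$.

The number of pairs consisting of a description and a $\mu\in\cM$ is at most $\exp(CDd^{-3/10}\log d)$. We take a union bound over these pairs, and add the exceptional events in Lemmas~\ref{l.typical} and~\ref{l.chain}. This shows that a contour of size $D$ satisfying \eqref{e.skeleton} exists with $\nu$-probability at most $2\exp(-D^{2/3})$. Since $\Delta D$ is an integer, Lemmas~\ref{l.contour} and~\ref{l.skeleton} give
\begin{align*}
\nu(h_o<\eta)\le e^{-cd}+\sum_{D\in\Delta^{-1}\Z,\ D\ge cd}2\exp(-D^{2/3})\le e^{-\sqrt d}
\end{align*}
for all large $d$.
\end{proof}

\begin{proof}[Proof of Corollaries~\ref{c.EA} and~\ref{c.RF}]
The averages of $h$ and of $\sigma$ over $\Lambda$ differ by $o(1)$ as $|\Lambda|\to\infty$. Theorem~\ref{t.main} gives $\E\la h_x\ra\ge\eta-2e^{-\sqrt d}$, which proves the upper bounds on $J_c$. The lower bounds follow from Proposition~\ref{p.absence}.
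\end{proof}

\appendix

\section{Absence of magnetization}\label{s.app}

The following bounds use standard arguments and hold for every $d\ge2$.

\begin{proposition}\label{p.absence}
Let $\beta\in(0,\infty]$, and let $r$ be the distance from $x\in\Lambda$ to $\Lambda^c$. If $\alpha=1$ and $J\le1$, then $(\E\la\sigma_x\ra)^2\le(1-1/\Delta)^{r-1}$. If $\alpha=0$, then $|\E\la\sigma_x\ra|\le(J/J_*(\beta))^r$.
\end{proposition}

\begin{proof}
By continuity, we can assume $\beta<\infty$.

Let $\alpha=1$ and $\lambda=J^2/\Delta$. Take independent uniform signs $(\xi_y)$ and set $Y_e=\xi_e(\sqrt\lambda+g_e)$. The change of variables $\sigma\mapsto\xi\sigma$ shows that $\xi_x\la\sigma_x\ra$ is a function of $Y$ and $\xi|_{\Lambda^c}$, bounded by $1$. Hence,
\begin{align*}
(\E\la\sigma_x\ra)^2\le\E\big(\E[\xi_x\,|\,Y,\xi|_{\Lambda^c}]\big)^2.
\end{align*}
By \cite[Corollary~3.7]{AB}, the right-hand side is at most the probability that $x$ is connected to $\Lambda^c$ in bond percolation with parameter
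\begin{align*}
\E\tanh^2(\lambda+\sqrt\lambda z)=\E\tanh(\lambda+\sqrt\lambda z)\le\lambda.
\end{align*}
Counting self-avoiding paths of length $r$ gives the first bound.

Let $\alpha=0$. Consider all systems obtained by deleting some sites of $\Lambda$ and adding deterministic fields. Let $\la\cdot\ra^\pm$ correspond to the boundary conditions $\pm1$. Set $\delta_0=2$. For $k\ge1$, let $\delta_k$ be the supremum of $\E|\la\sigma_x\ra^+-\la\sigma_x\ra^-|$ over these systems and over $x$ at distance at least $k$ from $\Lambda^c$. With $b_x$ the deterministic field at $x$, we have
\begin{align*}
\la\sigma_x\ra^\pm=\tanh\beta(g_x+Y^\pm),\qquad Y^\pm=b_x+\frac J{2\Delta}\int_{-1}^1\sum_y\la\sigma_y\ra_t^\pm\,\mathrm dt.
\end{align*}
Here, $y$ ranges over the remaining neighbors of $x$, and $\la\cdot\ra_t^\pm$ is the system with $\sigma_x$ replaced by $t$. Since $Y^\pm$ are independent of $g_x$,
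\begin{align*}
\E|\la\sigma_x\ra^+-\la\sigma_x\ra^-|=\E|\varphi_\beta(Y^+)-\varphi_\beta(Y^-)|\le\varphi_\beta'(0)J\delta_{k-1}.
\end{align*}
Thus, $\delta_r\le2(J/J_*(\beta))^r$. In the original system, $\E\la\sigma_x\ra^-=-\E\la\sigma_x\ra^+$, which gives the second bound.
\end{proof}

\small
\begin{thebibliography}{99}

\bibitem{AB} E.~Abbe and E.~Boix-Adser\`a. An information-percolation bound for spin synchronization on general graphs. \textit{Ann. Appl. Probab.}, 30, 2020. Numbering as in arXiv:1806.03227.

\bibitem{AMMSS} E.~Abbe, L.~Massouli\'e, A.~Montanari, A.~Sly, and N.~Srivastava. Group synchronization on grids. \textit{Math. Stat. Learn.}, 1, 2018.

\bibitem{BS} C.~L. Baldwin and B.~Swingle. Revisiting the replica trick: competition between spin glass and conventional order. \textit{J. Stat. Phys.}, 190, 2023.

\bibitem{BM} A.~Basak and S.~Mukherjee. Universality of the mean-field for the Potts model. \textit{Probab. Theory Related Fields}, 168, 2017.

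\bibitem{BGP} M.~Bassan, S.~Gilboa, and R.~Peled. Non-constant ground configurations in the disordered ferromagnet. arXiv:2309.06437.

\bibitem{BK} J.~Bricmont and A.~Kupiainen. Phase transition in the 3d random field Ising model. \textit{Comm. Math. Phys.}, 116, 1988.

\bibitem{Chen} H.-B. Chen. Free energy in spin glass models with conventional order. arXiv preprint, 2024.

\bibitem{WKChen} W.-K. Chen. On the mixed even-spin Sherrington--Kirkpatrick model with ferromagnetic interaction. \textit{Ann. Inst. Henri Poincar\'e Probab. Stat.}, 50, 2014.

\bibitem{DLX} J.~Ding, Y.~Liu, and A.~Xia. Long range order for three-dimensional random field Ising model throughout the entire low temperature regime. \textit{Invent. Math.}, 238, 2024.

\bibitem{DZ} J.~Ding and Z.~Zhuang. Long range order for random field Ising and Potts models. \textit{Comm. Pure Appl. Math.}, 77, 2024.

\bibitem{EAlarge} \textit{The Edwards--Anderson model in large dimension}. arXiv:2612.39737.

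\bibitem{FFS} D.~S. Fisher, J.~Fr\"ohlich, and T.~Spencer. The Ising model in a random magnetic field. \textit{J. Stat. Phys.}, 34, 1984.

\bibitem{FK} A.~Frieze and R.~Kannan. Quick approximation to matrices and applications. \textit{Combinatorica}, 19, 1999.

\bibitem{GK} D.~Galvin and J.~Kahn. On phase transition in the hard-core model on $\Z^d$. \textit{Combin. Probab. Comput.}, 13, 2004.

\bibitem{GS} C.~Garban and T.~Spencer. Continuous symmetry breaking along the Nishimori line. \textit{J. Math. Phys.}, 63, 2022.

\bibitem{HM} T.~Horiguchi and T.~Morita. Existence of the ferromagnetic phase in a random-bond Ising model on the square lattice. \textit{J. Phys. A}, 15, 1982.

\bibitem{Imbrie} J.~Z. Imbrie. The ground state of the three-dimensional random-field Ising model. \textit{Comm. Math. Phys.}, 98, 1985.

\bibitem{LM} J.~L. Lebowitz and A.~E. Mazel. Improved Peierls argument for high-dimensional Ising models. \textit{J. Stat. Phys.}, 90, 1998.

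\bibitem{Nish} H.~Nishimori. Internal energy, specific heat and correlation function of the bond-random Ising model. \textit{Prog. Theor. Phys.}, 66, 1981.

\bibitem{Pei} Y.~R. Pei. Vertical and reentrant ferromagnetic boundaries below the Nishimori point. arXiv:2609.37479.

\bibitem{SP} T.~Schneider and E.~Pytte. Random-field instability of the ferromagnetic state. \textit{Phys. Rev. B}, 15, 1977.

\bibitem{SK} D.~Sherrington and S.~Kirkpatrick. Solvable model of a spin-glass. \textit{Phys. Rev. Lett.}, 35, 1975.

\bibitem{Toulouse} G.~Toulouse. On the mean field theory of mixed spin glass-ferromagnetic phases. \textit{J. Physique Lett.}, 41, 1980.

\bibitem{TTV} L.~Trevisan, M.~Tulsiani, and S.~Vadhan. Regularity, boosting, and efficiently simulating every high-entropy distribution. In \textit{IEEE Conference on Computational Complexity}, 2009.

\end{thebibliography}

\end{document}
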